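\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Smallest Obstructions to Non-uniform Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the stable matching problem with ties, non-uniform stability imposes super-stability on a prescribed set of edges and strong stability on the other edges. We let this set vary, and call it an obstruction if it admits no non-uniformly stable matching. First, we show that a smallest obstruction can be found in polynomial time, even in non-bipartite graphs. Next, for bipartite graphs, we give a min-max formula for its size. We deduce that a bipartite instance with $m$ edges and no super-stable matching has an obstruction with at most $(m+2)/3$ edges, and we show that the constant $1/3$ is best possible. Finally, we show that finding a minimum-weight obstruction in a bipartite graph is NP-hard with ties of size at most three, whereas it takes polynomial time if the ties on one side have size at most two.
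\end{abstract}

\section{Introduction}

In the stable matching problem of Gale and Shapley~\cite{GS62}, agents with preferences over each other are to be paired so that no two of them would rather be together. When the preferences contain ties, one has to decide whether indifference is a sufficient reason to move. Two of the notions introduced by Irving~\cite{Irving94} differ on exactly this point. Under strong stability, a pair blocks a matching if one of its agents gains and the other does not lose. Under super-stability, a pair blocks even if both agents are indifferent. An instance may have a strongly stable matching and no super-stable matching.

Kamiyama~\cite{Kamiyama24} introduced non-uniform stability, where this decision is made edge by edge. The edges of a given set $E_1$ follow the rule of super-stability, and the other edges follow the rule of strong stability. For a bipartite graph and a fixed $E_1$, he gave a polynomial-time existence test, a linear description of the polytope of solutions, and a lattice structure.

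This definition makes it possible to pass from strong stability to super-stability one edge at a time, and so it raises the following question. How early on the way can existence be lost? We call $E_1$ an \emph{obstruction} if it admits no non-uniformly stable matching, and we write $\tau$ for the smallest size of an obstruction. Thus $\tau$ is the least number of pairs whose willingness to move under mutual indifference leaves the market without a stable outcome. A smallest obstruction also identifies pairs that are responsible for the absence of a super-stable matching. In a graph with $m$ edges, trying the candidates with the test of~\cite{Kamiyama24} takes $m^{O(\tau)}$ runs, and we will see that $\tau$ can be linear in $m$.

In Section~\ref{sec:structure}, we describe all obstructions of an instance by one 2-CNF formula and a partition of the edge set. We then obtain the following results.

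First, in Section~\ref{sec:algorithm}, we prove that a smallest obstruction can be found in polynomial time in every graph, bipartite or not (Theorem~\ref{thm:algorithm}). The algorithm also handles non-negative integer weights bounded by a constant.

Next, in Section~\ref{sec:minmax}, we give a min-max formula for $\tau$ in bipartite graphs (Theorem~\ref{thm:minmax}). It yields a list of at most $3m$ matchings, computable in advance, that contains a solution for \emph{every} $E_1$ with fewer than $\tau$ edges. If the ties on one side have size at most two, then we obtain a min-max formula and a polynomial-time algorithm for arbitrary non-negative integer weights (Theorem~\ref{thm:short}).

In Section~\ref{sec:size}, we prove that a bipartite instance has a super-stable matching if and only if every $E_1$ with at most $(m+2)/3$ edges admits a non-uniformly stable matching. The constant $1/3$ cannot be lowered: with $n$ agents on each side, the largest finite value of $\tau$ is $(1/3+o(1))n^2$ (Theorem~\ref{thm:size}).

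Finally, Section~\ref{sec:negative} shows the limits of these results. The weighted problem is NP-hard in bipartite graphs with ties of size at most three (Theorem~\ref{thm:hard}). In non-bipartite graphs, the packing bound of Section~\ref{sec:minmax} fails, and finding a \emph{largest} set that is not an obstruction is NP-hard (Theorem~\ref{thm:general}). We do not determine the analogue of the constant $1/3$ for non-bipartite graphs.

\subsection{Related work}

Non-uniform stability was extended to matroids in~\cite{Kamiyama26}. There, as in~\cite{Kamiyama24}, the set $E_1$ is part of the input, and we know of no earlier work that optimizes over it. Kamiyama~\cite{Kamiyama24b} studied how to delete agents so that a super-stable matching exists. Cseh and Heeger~\cite{CH20} proved that the existence problems for strong stability and super-stability become NP-complete if some edges are not allowed to block at all.

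Manlove~\cite{Manlove02} proved that, up to indifference, the strongly stable matchings of a bipartite graph form a distributive lattice. Compact representations were given by Kunysz, Paluch, and Ghosal~\cite{KPG16} for bipartite graphs and by Kunysz~\cite{Kunysz16} for general graphs. Our Lemma~\ref{lem:formula} is a representation of this kind, written in the form that we need. Encoding stability by 2-CNF formulas is a known idea~\cite{Feder92,FIM07}, and so is describing a sublattice of stable matchings by additional implications~\cite{GMRV22}. Our algorithm for general graphs calls an algorithm of Buresh-Oppenheim and Mitchell~\cite{BM06} for such formulas.

The closest work in method is that of Fleiner, Frank, and Kir\'aly~\cite{FFK24}. For bipartite graphs with strict preferences, they found a minimum-weight edge set meeting every stable matching by a shortest path computation, and read off a dual packing from the distances. We use the same duality in Lemma~\ref{lem:sequence}. Our sets have to meet the blocking edges of the matchings, a question that arises only with ties. The outcome is also different. With ties of size three, the plain equality between packing and covering fails, and the weighted problem is NP-hard.

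\section{Preliminaries}

For a non-negative integer $k$, let $[k]:=\{1,\dots,k\}$. Let $\mathbb{Z}_+$ be the set of non-negative integers.

\subsection{Setting}

An instance consists of a finite simple graph $G=(V,E)$ with $m:=|E|$ and the preferences of its vertices. The graph is bipartite only when we say so, and then its sides are $V_1$ and $V_2$.

The edges at each vertex $v$ are partitioned into $\ell_v$ non-empty \emph{ties}, numbered from best to worst. The \emph{rank} $r_v(e)\in[\ell_v]$ is the number of the tie containing $e$. The symbol $\emptyset$ stands for being unmatched, and $r_v(\emptyset):=\ell_v+1$. We write $e\succ_v f$, $e\succsim_v f$, and $e\sim_v f$ if $r_v(e)<r_v(f)$, $r_v(e)\le r_v(f)$, and $r_v(e)=r_v(f)$, respectively. For a matching $\mu$, let $\mu(v)$ be the edge of $\mu$ at $v$, or $\emptyset$ if there is none. The \emph{rank vector} of $\mu$ is $(r_v(\mu(v)))_{v\in V}$.

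\subsection{Obstructions}

An edge $e\notin\mu$ \emph{weakly blocks} a matching $\mu$ if $e\succsim_v\mu(v)$ at both ends $v$ of $e$. It \emph{strongly blocks} $\mu$ if, in addition, one of these two preferences is strict. For $F\subseteq E$, the matching $\mu$ is \emph{$F$-stable} if no edge of $F$ weakly blocks it and no edge of $E\setminus F$ strongly blocks it. This is the non-uniform stability of~\cite{Kamiyama24} with $E_1=F$. The $\emptyset$-stable matchings are the \emph{strongly stable} ones, and the $E$-stable matchings are the \emph{super-stable} ones.

The set $F$ is an \emph{obstruction} if there is no $F$-stable matching. For $c\in\mathbb{Z}_+^E$, let $\tau_c$ be the minimum of $c(F):=\sum_{e\in F}c(e)$ over all obstructions $F$, where the minimum of the empty set is $\infty$. We omit the subscript $c$ when all weights are $1$. Thus $\tau=0$ exactly when there is no strongly stable matching, and $\tau=\infty$ exactly when there is a super-stable matching. For example, if every vertex is indifferent among its edges, then a path with three edges has $\tau=1$ and a cycle with four edges has $\tau=2$.

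\subsection{Notation}

For $F\subseteq E$, let $V(F)$ be the set of ends of edges in $F$. A \emph{perfect matching of $F$} is a matching $\mu\subseteq F$ with $V(\mu)=V(F)$. Whether a given subset of $F$ is contained in one can be decided in polynomial time~\cite{Edmonds65}.

Let $\mathcal{S}$ be the set of strongly stable matchings. An edge $e$ is \emph{tight} for a matching $\mu$ if $e\sim_v\mu(v)$ at both ends $v$ of $e$. Let $T(\mu)$ be the set of tight edges, and let $W(\mu):=T(\mu)\setminus\mu$. Both $T(\mu)$ and membership in $\mathcal{S}$ depend only on the rank vector of $\mu$. For $\mu\in\mathcal{S}$, the edges that weakly block $\mu$ are those of $W(\mu)$. Hence
\begin{equation}\label{eq:stable}
\mu\text{ is $F$-stable}\iff \mu\in\mathcal{S}\text{ and }F\cap T(\mu)\subseteq\mu .
\end{equation}
In particular, $F$ is an obstruction if and only if it meets $W(\mu)$ for every $\mu\in\mathcal{S}$.

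We regard a 2-CNF formula as a set of clauses. We use the following two known results.
\begin{description}
\item[(K1)] In polynomial time, one can find a strongly stable matching in an arbitrary instance or decide that there is none~\cite{Kunysz16}.
\item[(K2)] In polynomial time, one can find an unsatisfiable subset with the fewest clauses in an unsatisfiable 2-CNF formula~\cite{BM06}.
\end{description}

\section{Structure}\label{sec:structure}

The goal of this section is a description of all obstructions. We assume here that $\mathcal{S}\ne\emptyset$. An edge is \emph{usable} if it belongs to some member of $\mathcal{S}$, and \emph{unusable} otherwise. The first lemma is standard (see~\cite{Manlove99,Manlove02} for bipartite graphs), and we include its short proof.

\begin{lemma}\label{lem:opposite}
All members of $\mathcal{S}$ cover the same vertex set $U$. Moreover, let $\mu\in\mathcal{S}$ and let $e=\{v,w\}$ be usable. Then $\mu(v)\succ_v e$ if and only if $e\succ_w\mu(w)$. Consequently, $\mu(v)\sim_v e$ if and only if $\mu(w)\sim_w e$.
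\end{lemma}
\begin{proof}
For $\mu,\sigma\in\mathcal{S}$, let $P:=\{u\mid \mu(u)\succ_u\sigma(u)\}$ and $Q:=\{u\mid\sigma(u)\succ_u\mu(u)\}$. Every $u\in P$ is covered by $\mu$. Its partner in $\mu$ lies in $Q$, since otherwise $\mu(u)$ strongly blocks $\sigma$. Symmetrically, $\sigma$ matches $Q$ into $P$. Hence $|P|=|Q|$, and both matchings match $P$ onto $Q$. A vertex covered by only one of them would lie in $P\cup Q$, so there is no such vertex. If we choose $\sigma$ with $e\in\sigma$, then $v\in P$ if and only if $w\in Q$. This is the second statement. The third follows by applying the second to both $(v,w)$ and $(w,v)$.
\end{proof}

Two usable edges are \emph{linked} if they have a common end and are tied at it. The classes of the equivalence relation generated by linking are the \emph{usable cells}. Each unusable edge forms an \emph{unusable cell} by itself. The cells partition $E$. A cell is \emph{large} if it has at least two edges; such a cell is usable. A cell $A$ is \emph{active} at $\mu\in\mathcal{S}$ if $A\subseteq T(\mu)$.

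\begin{lemma}\label{lem:cells}
Let $\mu\in\mathcal{S}$, and let $A$ be a usable cell.
\begin{description}
\item[(C1)] If $e\sim_v\mu(v)$ for some $e\in A$ and $v\in e$, then $A$ is active at $\mu$. In particular, $T(\mu)$ is the union of the cells active at $\mu$.
\item[(C2)] The vertex sets of the usable cells active at $\mu$ partition $U$, and $\mu$ consists of one perfect matching of each of these cells. Every other choice of these perfect matchings gives a member of $\mathcal{S}$ with the same rank vector.
\item[(C3)] Every edge of $A$ lies in a perfect matching of $A$. The edges of $A$ at any one vertex are tied. If $A$ is large, then every vertex of $V(A)$ has at least two edges in $A$.
\end{description}
\end{lemma}
\begin{proof}
{\bf (C1)} The edge $e$ is tight by Lemma~\ref{lem:opposite}. If $f$ is linked to a tight edge at a vertex $u$, then $f\sim_u\mu(u)$, and $f$ is tight for the same reason. Induction along the links gives $A\subseteq T(\mu)$.

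{\bf (C2)} Let $v\in U$. The cell containing $\mu(v)$ is active by (C1), and it contains every tight usable edge at $v$. So it is the only active usable cell that meets $v$. This proves the first sentence. Other perfect matchings of these cells consist of tight edges, so they give the same rank vector.

{\bf (C3)} Let $e\in A$, and take $\sigma\in\mathcal{S}$ containing $e$. Then $A$ is active at $\sigma$, and $\sigma\cap A$ is a perfect matching of $A$. All edges of $A$ at a vertex $v$ are tied with $\sigma(v)$. Finally, suppose that $\{v,w\}$ is the only edge of $A$ at $v$. It lies in every perfect matching of $A$, so $A$ has no other edge at $w$. As $A$ is connected, it has only one edge.
\end{proof}

We next encode the rank vectors. For $v\in U$, let $R_v$ be the set of ranks of the usable edges at $v$. For $v\notin U$, let $R_v:=\{\ell_v+1\}$. We take a Boolean variable $x_{v,j}$ for each $v\in V$ and $0\le j\le \ell_v+1$. A vector $\rho$ with $\rho(v)\in[\ell_v+1]$ for all $v$ is \emph{encoded} by making $x_{v,j}$ true exactly when $\rho(v)\le j$. Let $\Phi$ consist of the following clauses. In the first two lines $v$ ranges over $V$, and in the last two lines $i:=r_v(e)$ and $j:=r_w(e)$.
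\begin{align}
&\neg x_{v,0},\quad x_{v,\ell_v+1},\quad \neg x_{v,j-1}\vee x_{v,j} &&(j\in[\ell_v+1]),\label{eq:f1}\\
&x_{v,j-1}\vee\neg x_{v,j} &&(j\in[\ell_v+1]\setminus R_v),\label{eq:f2}\\
&x_{v,i-1}\vee x_{w,j},\quad x_{v,i}\vee x_{w,j-1} &&(e=\{v,w\}\in E),\label{eq:f3}\\
&\neg x_{v,i-1}\vee\neg x_{w,j},\quad \neg x_{v,i}\vee\neg x_{w,j-1} &&(e=\{v,w\}\text{ usable}).\label{eq:f4}
\end{align}
For each cell $A$, we fix an edge $e=\{v,w\}\in A$ and define one further clause
\[
C_A:=x_{v,r_v(e)-1}\vee x_{w,r_w(e)-1}.
\]

\begin{lemma}\label{lem:formula}
The satisfying assignments of $\Phi$ are exactly the encodings of the rank vectors of members of $\mathcal{S}$. The assignment given by $\mu\in\mathcal{S}$ falsifies $C_A$ if and only if $A$ is active at $\mu$.
\end{lemma}
\begin{proof}
The clauses \eqref{eq:f1} say that the assignment encodes a vector $\rho$, and \eqref{eq:f2} says that $\rho(v)\in R_v$. If $\rho$ is the rank vector of a matching, then \eqref{eq:f3} says that $e$ does not strongly block it. For a usable edge, \eqref{eq:f3} and \eqref{eq:f4} together say that
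\begin{equation}\label{eq:opposite}
\rho(v)<i\iff\rho(w)>j,\qquad \rho(v)>i\iff\rho(w)<j .
\end{equation}
By Lemma~\ref{lem:opposite}, every member of $\mathcal{S}$ therefore gives a satisfying assignment.

Conversely, let the encoding of $\rho$ satisfy $\Phi$. Each $v\in U$ has a usable edge of rank $\rho(v)$, and all such edges lie in one cell $A_v$. By \eqref{eq:opposite}, if the rank of a usable edge agrees with $\rho$ at one end, then it does so at the other end. Following the links, we see that the ranks of all edges of $A_v$ agree with $\rho$ at both ends. Hence $A_u=A_v$ for every $u\in V(A_v)$, and the vertex sets of these cells partition $U$. By (C3), we can choose a perfect matching of each of them. The union has rank vector $\rho$, and it is strongly stable by \eqref{eq:f3}.

Finally, $C_A$ is false exactly when both ends of the fixed edge $e\in A$ weakly prefer $e$ to their edges in $\mu$. For $\mu\in\mathcal{S}$, this means that $e$ is tight. By (C1), this holds exactly when $A$ is active.
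\end{proof}

We say that $F\subseteq E$ \emph{spoils} an unusable cell $\{e\}$ if $e\in F$. It \emph{spoils} a usable cell $A$ if no perfect matching of $A$ contains $F\cap A$. In both cases the condition depends only on $F\cap A$, and it is preserved when $F$ grows.

\begin{theorem}\label{thm:structure}
Assume that $\mathcal{S}\neq\emptyset$. For $F\subseteq E$, the following statements are equivalent.
\begin{description}
\item[(O1)] $F$ is an obstruction.
\item[(O2)] For every $\mu\in\mathcal{S}$, some cell spoiled by $F$ is active at $\mu$.
\item[(O3)] The formula $\Phi\cup\{C_A\mid F\text{ spoils }A\}$ is unsatisfiable.
\end{description}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:formula} shows that (O2) and (O3) are equivalent. If $\mu$ is $F$-stable, then $F\cap A\subseteq\mu\cap A$ for every active cell $A$ by \eqref{eq:stable}. The set $\mu\cap A$ is empty if $A$ is unusable, and it is a perfect matching of $A$ otherwise. So no active cell is spoiled.

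Conversely, suppose that no cell active at some $\mu\in\mathcal{S}$ is spoiled. In each active usable cell $A$, choose a perfect matching containing $F\cap A$. By (C2), their union $\sigma$ lies in $\mathcal{S}$ and $T(\sigma)=T(\mu)$. By (C1), we have $F\cap T(\sigma)\subseteq\sigma$. Thus $\sigma$ is $F$-stable.
\end{proof}

For $c\in\mathbb{Z}_+^E$, the \emph{price} $\gamma_c(A)$ of a cell $A$ is the minimum of $c(X)$ over the sets $X\subseteq A$ that spoil $A$. Since the cells are disjoint, Theorem~\ref{thm:structure} gives
\begin{equation}\label{eq:price}
\tau_c=\min\Big\{\sum_{A\in\mathcal{A}}\gamma_c(A)\ \Big|\ \mathcal{A}\text{ is a set of cells and }\Phi\cup\{C_A\mid A\in\mathcal{A}\}\text{ is unsatisfiable}\Big\}.
\end{equation}
By (C3), a large cell is not spoiled by fewer than two edges, and it is spoiled by any two of its edges with a common end. So the prices for unit weights are
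\begin{equation}\label{eq:unit}
\gamma(A)=\begin{cases}1&\text{if $A$ is unusable,}\\ 2&\text{if $A$ is large,}\\ \infty&\text{if $A$ is a single usable edge.}\end{cases}
\end{equation}

\section{Algorithm}\label{sec:algorithm}

We now turn \eqref{eq:price} into an algorithm for arbitrary graphs. Let $K$ be a positive integer, and let $c\in\{0,1,\dots,K\}^E$. The case $K=1$ covers smallest obstructions. By giving weight $0$ to the edges of a given set $E_1$, it also finds the fewest edges whose addition makes $E_1$ an obstruction.

Two subroutines are needed. The proof of the first lemma is deferred to Section~\ref{sec:usable}.

\begin{lemma}\label{lem:usable}
The set of usable edges can be computed in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:price}
For each cell $A$, we can compute $\gamma_c(A)$, and a spoiling set $X_A\subseteq A$ attaining it if it is finite, in time $(|V|+m)^{O(K)}$.
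\end{lemma}
\begin{proof}
Only large cells need an argument. Two edges with a common end show that $\gamma_c(A)\le 2K$. Hence some optimal set consists of all edges of $A$ of weight $0$ and at most $2K$ other edges. We test each set of this form by a matching computation.
\end{proof}

We express the prices by numbers of clauses. Let $\Psi_0$ consist of $\Phi$ and the clauses $C_A$ with $\gamma_c(A)=0$. In $\Psi_0$, we replace each unit clause $a$ by $a\vee z$ and $a\vee\neg z$ with a new variable $z$. Let $N:=|\Psi_0|$. For a cell $A$ with $0<\gamma_c(A)<\infty$, write $C_A=a\vee b$ and $L:=(N+1)\gamma_c(A)$. Let $\Psi_A$ consist of the $L$ clauses
\[
a\vee z_1,\quad \neg z_1\vee z_2,\quad\dots,\quad\neg z_{L-2}\vee z_{L-1},\quad \neg z_{L-1}\vee b,
\]
where the variables $z_h$ occur nowhere else. Let $\Psi$ be the union of $\Psi_0$ and all these sets $\Psi_A$.

\begin{algorithm}[ht]
If $\mathcal{S}=\emptyset$, then output the empty set and stop.\\
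Compute the cells, their prices, the sets $X_A$, and the formula $\Psi$.\\
If $\Psi$ is satisfiable, then report that there is no obstruction and stop.\\
Find a smallest unsatisfiable subset $\Psi^*$ of $\Psi$.\\
Let $\mathcal{A}^*$ consist of the cells of price $0$ and the cells $A$ with $\Psi_A\subseteq\Psi^*$.\\
Output $\bigcup_{A\in\mathcal{A}^*}X_A$.
\caption{Finding a minimum-weight obstruction}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
For every instance and every $c\in\{0,1,\dots,K\}^E$, Algorithm~\ref{alg:main} finds a minimum-weight obstruction, or correctly reports that there is none, in time $(|V|+m)^{O(K)}$. In particular, a smallest obstruction can be found in polynomial time.
\end{theorem}
\begin{proof}
The running time follows from (K1), (K2), and Lemmas~\ref{lem:usable} and~\ref{lem:price}. For correctness, we may assume that $\mathcal{S}\ne\emptyset$.

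An assignment of the variables $x_{v,j}$ extends to one satisfying $\Psi_A$ if and only if it satisfies $C_A$. So Step~3 is correct by \eqref{eq:price}. If the $h$th clause of $\Psi_A$ is removed, then the others are satisfied by making $z_1,\dots,z_{h-1}$ true and $z_h,\dots,z_{L-1}$ false. Since $\Psi^*$ is unsatisfiable, it follows that $\Phi\cup\{C_A\mid A\in\mathcal{A}^*\}$ is unsatisfiable. By Theorem~\ref{thm:structure}, the output $F$ is an obstruction. Moreover, $(N+1)c(F)\le|\Psi^*|$.

On the other hand, take a minimizer $\mathcal{A}$ in \eqref{eq:price}. The union of $\Psi_0$ and the sets $\Psi_A$ for the cells $A\in\mathcal{A}$ of positive price is unsatisfiable. Hence $|\Psi^*|\le N+(N+1)\tau_c$. As $c(F)$ and $\tau_c$ are integers, $c(F)\le\tau_c$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:usable}}\label{sec:usable}

Let $e=\{v,w\}\in E$. Construct $G_e$ by adding new vertices $v',w'$ and the edges $\{v,v'\},\{w,w'\}$. At each of $v$ and $w$, the new edge forms a tie of its own, placed directly after the tie containing $e$. Apply (K1) to $G_e$. We accept $e$ if a matching $\mu$ is returned, $\mu$ covers neither $v'$ nor $w'$, and $e$ lies in a perfect matching of $T(\mu)$.

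Suppose that $e$ is accepted. Then $\mu$ is a strongly stable matching in $G$, and every perfect matching of $T(\mu)$ has the same rank vector as $\mu$. Thus $e$ is usable.

Conversely, let $e\in\sigma\in\mathcal{S}$. Then $\sigma$ is strongly stable in $G_e$, so a matching $\mu$ is returned. By Lemma~\ref{lem:opposite} for $G_e$, it covers neither $v'$ nor $w'$, and hence $\mu\in\mathcal{S}$. The new edges do not strongly block $\mu$, so $\mu(v)\succsim_v e$ and $\mu(w)\succsim_w e$. By Lemma~\ref{lem:opposite}, $e$ is tight. Its cell is therefore active, and (C2) and (C3) give a perfect matching of $T(\mu)$ containing $e$. So $e$ is accepted. \qed

\section{Min-max Characterization}\label{sec:minmax}

In this section, $G$ is bipartite and has a strongly stable matching but no super-stable matching. That is, $0<\tau<\infty$. Sequences of matchings may contain repetitions. Everything rests on the following lemma, which is proved in Section~\ref{sec:sequence}.

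\begin{lemma}\label{lem:sequence}
Let $c\in\mathbb{Z}_+^E$ and $k:=\tau_c$. There are $\mu_1,\dots,\mu_k\in\mathcal{S}$ such that the sets $I(A):=\{i\in[k]\mid A\text{ is active at }\mu_i\}$ have the following properties.
\begin{description}
\item[(I1)] For every cell $A$, the set $I(A)$ consists of consecutive integers, and $|I(A)|\le\gamma_c(A)$.
\item[(I2)] There are cells $A_1,\dots,A_q$ with $|I(A_h)|=\gamma_c(A_h)>0$ such that $I(A_1),\dots,I(A_q)$ partition $[k]$ in this order.
\end{description}
For unit weights, the matchings can be found in polynomial time. For arbitrary $c$, a minimum-weight obstruction can be found in polynomial time once a cheapest spoiling set of each cell of finite price is known.
\end{lemma}

\begin{theorem}\label{thm:minmax}
Let $G$ be bipartite with $0<\tau<\infty$. Then $\tau$ is the maximum length of a sequence of strongly stable matchings in which every unusable edge is tight at most once and every large cell is active at most twice.
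\end{theorem}
\begin{proof}
Lemma~\ref{lem:sequence} and \eqref{eq:unit} give such a sequence of length $\tau$. Consider any such sequence and any obstruction $F$. By (O2), each term has an active cell spoiled by $F$. A spoiled cell $A$ is active at most $\gamma(A)\le|F\cap A|$ times. So the length is at most $|F|$.
\end{proof}

Let $\nu$ be the maximum number of strongly stable matchings no two of which are weakly blocked by a common edge.

\begin{corollary}\label{cor:list}
Let $G$ be bipartite with $0<\tau<\infty$. Then $\nu\le\tau\le2\nu$. Moreover, in polynomial time we can find a list of at most $3m$ matchings that contains an $F$-stable matching for every $F\subseteq E$ with $|F|<\tau$.
\end{corollary}
\begin{proof}
An obstruction meets every $W(\mu)$, so $\nu\le\tau$. Take $\mu_1,\dots,\mu_\tau$ from Lemma~\ref{lem:sequence} with unit weights. Each edge of $W(\mu_i)$ lies in an active cell that is unusable or large. By (I1), such a cell is active for at most one odd $i$. Hence the non-empty sets $W(\mu_1),W(\mu_3),\dots$ are pairwise disjoint, and $\nu\ge\tau/2$.

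For each $i$ and each edge $e$ of a large cell active at $\mu_i$, use (C2) and (C3) to find $\mu_{i,e}\in\mathcal{S}$ that contains $e$ and has the rank vector of $\mu_i$. The list consists of all $\mu_i$ and all $\mu_{i,e}$. Its size is at most $\tau+2m\le 3m$.

Let $|F|<\tau$. Let $\lambda_i$ be the number of unusable edges in $F\cap T(\mu_i)$ plus half the number of edges of $F\cap T(\mu_i)$ that lie in large cells. By (I1), $\sum_i\lambda_i\le|F|<\tau$, so $\lambda_i<1$ for some $i$. Then $F\cap T(\mu_i)$ contains no unusable edge and at most one edge $e$ of a large cell. By (C2), its other edges belong to every matching with the rank vector of $\mu_i$. Hence $\mu_{i,e}$ is $F$-stable if $e$ exists, and $\mu_i$ is $F$-stable otherwise.
\end{proof}

The factor $2$ is needed. In $K_{3,3}$ with complete indifference, $\mathcal{S}$ is the set of perfect matchings, and $E$ is one large cell. Any two perfect matchings miss a common edge. So $\tau=2$ and $\nu=1$. With shorter ties on one side, the gap disappears, even in the presence of weights.

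\begin{theorem}\label{thm:short}
Let $G$ be bipartite with $0<\tau<\infty$, and assume that every tie of every vertex in $V_1$ has size at most two. For every $c\in\mathbb{Z}_+^E$, the value $\tau_c$ is the maximum length of a sequence of strongly stable matchings in which each edge $e$ weakly blocks at most $c(e)$ terms. In particular, $\tau=\nu$. Furthermore, a minimum-weight obstruction can be found in polynomial time.
\end{theorem}
\begin{proof}
Let $A$ be a large cell. By (C3), it has equally many vertices on both sides, all its degrees are at least two, and its degrees in $V_1$ are at most two. So all its degrees equal two. Being connected, $A$ is a cycle, and it has exactly two perfect matchings $A'$ and $A''$. A set spoils $A$ if and only if it meets both. Thus $\gamma_c(A)=c'+c''$, where $c'$ and $c''$ are the minimum weights in $A'$ and $A''$. Lemma~\ref{lem:sequence} now gives the algorithm.

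Take the sequence of Lemma~\ref{lem:sequence}. For each large cell $A$, split $I(A)$ into two parts of sizes at most $c'$ and $c''$. By (C2), we may let $\mu_i$ use $A''$ on the first part and $A'$ on the second. Then the edges of $A'$ weakly block at most $c'$ terms, and those of $A''$ at most $c''$ terms. An unusable edge $e$ weakly blocks at most $c(e)$ terms by (I1), and the remaining edges weakly block none. So the length $\tau_c$ is attained. Conversely, an obstruction $F$ meets $W(\mu)$ for every term $\mu$ of any sequence as in the statement, so the length is at most $c(F)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sequence}}\label{sec:sequence}

We reduce \eqref{eq:price} to a shortest path problem and take the level sets of the distance, as in \cite[Theorem~2.1]{FFK24}.

Put $y_{v,j}:=\neg x_{v,j}$ for $v\in V_1$ and $y_{v,j}:=x_{v,j}$ for $v\in V_2$. Since $G$ is bipartite, every clause of $\Phi$ and every $C_A$ takes one of the forms $\neg y\vee y'$, $y$, and $\neg y$. We construct a digraph whose nodes are the variables $y_{v,j}$ and two further nodes $s,t$. The three forms give the arcs $(y,y')$, $(s,y)$, and $(y,t)$, respectively. The arcs from $\Phi$ have length $0$, and the arc from $C_A$ has length $\gamma_c(A)$, which may be infinite.

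Identify an assignment with the set $X$ consisting of $s$ and the true variables. A clause is false exactly when its arc leaves $X$. Hence a set of clauses is unsatisfiable exactly when its arcs contain a path from $s$ to $t$. Let $d$ denote the distance from $s$. By \eqref{eq:price}, $d(t)=k$. Cheapest spoiling sets of the cells on a shortest path together form a minimum-weight obstruction.

For $i\in[k]$, let $X_i$ be the set of nodes at distance less than $i$. It contains $s$, it avoids $t$, and no arc of length $0$ leaves it. By Lemma~\ref{lem:formula}, it encodes the rank vector of some $\mu_i\in\mathcal{S}$. The proof of that lemma constructs $\mu_i$ in polynomial time, and $k\le m$ for unit weights. If $(y,y')$ is the arc of a cell $A$, then Lemma~\ref{lem:formula} also gives
\[
I(A)=\{i\in[k]\mid d(y)<i\le d(y')\}.
\]
Since $d(y')\le d(y)+\gamma_c(A)$, we obtain (I1). The cells whose arcs have positive length and lie on a fixed shortest path from $s$ to $t$ satisfy (I2). \qed

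\section{Size of a Smallest Obstruction}\label{sec:size}

We now ask how large $\tau$ can be when it is finite. Let $\tau_{\max}(n)$ be the largest finite value of $\tau$ over all bipartite instances with $|V_1|=|V_2|=n$.

\begin{theorem}\label{thm:size}
A bipartite instance has a super-stable matching if and only if it has an $F$-stable matching for every $F\subseteq E$ with $|F|\le(m+2)/3$. Furthermore, $\tau_{\max}(n)=(1/3+o(1))n^2$. In particular, the constant $1/3$ in the first statement is best possible.
\end{theorem}

The two bounds are given by the following lemmas, which are proved in the next two subsections.

\begin{lemma}\label{lem:upper}
If $G$ is bipartite and $\tau<\infty$, then $m\ge3\tau-2$.
\end{lemma}

\begin{lemma}\label{lem:lower}
If $n=2p$ for a prime $p$, then $\tau_{\max}(n)\ge n\lfloor (n-1)/3\rfloor$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
A super-stable matching is $F$-stable for every $F$. If there is none, then $\tau\le(m+2)/3$ by Lemma~\ref{lem:upper}. This proves the first statement and gives $\tau_{\max}(n)\le(n^2+2)/3$. Adding isolated vertices does not change $\tau$, and the largest prime $p\le n/2$ is $(1-o(1))n/2$ by the prime number theorem. So Lemma~\ref{lem:lower} gives the asymptotic lower bound. The last statement follows from $m\le n^2$.
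\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}

We may assume that $\tau>0$. Apply Lemma~\ref{lem:sequence} with unit weights. For each $h\in[q]$, pick an index $i\in I(A_h)$ and put $\sigma_h:=\mu_i$. Define
\[
N_1:=T(\sigma_1),\qquad N_h:=T(\sigma_h)\setminus T(\sigma_{h-1})\quad(2\le h\le q).
\]
By (C1) and (I1), these sets are pairwise disjoint. By (C1) and (I2), we have $A_h\subseteq N_h$ and $\sum_h\gamma(A_h)=\tau$. A large cell has at least four edges by (C3), so $|N_1|\ge|A_1|\ge3\gamma(A_1)-2$. It remains to show that $|N_h|\ge3\gamma(A_h)$ for $h\ge2$.

Let $Y$ be the set of vertices whose ranks in $\sigma_{h-1}$ and $\sigma_h$ differ. It is non-empty because $T(\sigma_h)\ne T(\sigma_{h-1})$. By Lemma~\ref{lem:opposite}, each $v\in Y$ is covered by both matchings, and its two partners lie in $Y$. These partners are distinct because $G$ is simple. Hence $Y$ has at least two vertices on each side. Moreover, $\sigma_h(v)\in N_h$ for every $v\in Y$.

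{\bf Case 1: $A_h$ is unusable.} The set $N_h$ contains the edge of $A_h$ and at least two edges of $\sigma_h$. So $|N_h|\ge3$.

{\bf Case 2: $A_h$ is large.} If $A_h$ has at least three vertices on each side, then $|N_h|\ge|A_h|\ge6$ by (C3). Otherwise $A_h$ is a copy of $K_{2,2}$. Since it is active at $\sigma_h$ and not at $\sigma_{h-1}$, (C1) shows that $V(A_h)\subseteq Y$ and $\sigma_{h-1}\cap A_h=\emptyset$. As $G$ is simple, $\sigma_{h-1}$ matches the two vertices of $V(A_h)\cap V_2$ to two vertices $u,u'\in V_1\setminus V(A_h)$. Both lie in $Y$. Thus $\sigma_h(u)$ and $\sigma_h(u')$ are two distinct edges of $N_h\setminus A_h$, and $|N_h|\ge6$. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

Case~1 above suggests a construction that spends two matching edges and one blocking edge for each unit of $\tau$. We first state what is needed. In a \emph{swap}, two vertices of $V_1$ exchange their partners in a perfect matching.

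\begin{lemma}\label{lem:schedule}
Let $k\geq 1$, and let $\mu_1,\dots,\mu_k$ be perfect matchings of the complete bipartite graph on $V_1$ and $V_2$. Let $f_1,\dots,f_k$ be distinct edges that lie in none of them, where $f_i=\{v_i,w_i\}$ and $v_i\in V_1$. Assume the following.
\begin{description}
\item[(P1)] Each $\mu_{i+1}$ arises from $\mu_i$ by one swap, and an edge that has left the matching never returns.
\item[(P2)] If $i>1$, then $\mu_{i-1}(v_i)\ne\mu_i(v_i)$. If $i<k$, then $\mu_i(w_i)\ne\mu_{i+1}(w_i)$.
\end{description}
Then there are preferences on the graph with edge set $\mu_1\cup\dots\cup\mu_k\cup\{f_1,\dots,f_k\}$ for which $k\le\tau<\infty$.
\end{lemma}
\begin{proof}
Each vertex of $V_1$ ranks its edges in $\mu_1\cup\dots\cup\mu_k$ strictly, with earlier edges better. Each vertex of $V_2$ ranks them strictly, with later edges better. We then put $f_i$ into the tie of $\mu_i(v_i)$ at $v_i$ and into the tie of $\mu_i(w_i)$ at $w_i$.

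Fix $j\in[k]$, and let $e\in(\mu_i\cup\{f_i\})\setminus\mu_j$ with $i\ne j$. By (P1) and (P2), if $i>j$, then the end of $e$ in $V_1$ strictly prefers its edge in $\mu_j$ to $e$. If $i<j$, then the end in $V_2$ does. The only other edge outside $\mu_j$ is $f_j$, and it is tight. So $\mu_j\in\mathcal{S}$ and $W(\mu_j)=\{f_j\}$. Hence $\tau\ge k$.

Suppose that $\sigma$ is super-stable. We prove by induction on $i$ that
\begin{equation}\label{eq:induction}
\mu_i(v)\succsim_v\sigma(v)\quad\text{for every }v\in V_1 .
\end{equation}
This holds for $i=1$, since $\mu_1(v)$ lies in the best tie of $v$. Assume that it holds for $i$. The edges $f_i$ and $\mu_i(w_i)$ are tied at $w_i$. For each of them, its end in $V_1$ weakly prefers it to $\sigma$. At least one of them is not in $\sigma$, and it does not weakly block $\sigma$. Therefore
\begin{equation}\label{eq:better}
\sigma(w_i)\succ_{w_i}\mu_i(w_i).
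\end{equation}

Let $i<k$. By (P2), the next swap replaces two edges $\{u,w_i\},\{u',w'\}$ by $\{u,w'\},\{u',w_i\}$. These edges are usable and $\sigma\in\mathcal{S}$, so Lemma~\ref{lem:opposite} applies to them. From \eqref{eq:better} we get $\mu_i(u)\succ_u\sigma(u)$. The next tie of $u$ contains $\mu_{i+1}(u)=\{u,w'\}$, so $\mu_{i+1}(u)\succsim_u\sigma(u)$. Lemma~\ref{lem:opposite} now gives $\sigma(w')\succsim_{w'}\{u,w'\}\succ_{w'}\mu_i(w')$, and then $\mu_i(u')\succ_{u'}\sigma(u')$. Hence $\mu_{i+1}(u')\succsim_{u'}\sigma(u')$. No other vertex of $V_1$ changes its partner, so \eqref{eq:induction} holds for $i+1$.

We conclude that \eqref{eq:better} holds for $i=k$. This is impossible because $\mu_k(w_k)$ lies in the best tie of $w_k$. So there is no super-stable matching, and $\tau<\infty$.
\end{proof}

We now construct such a sequence that uses almost all edges of $K_{n,n}$. The swaps follow the pattern of odd-even transposition on a cycle.

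Let $n=2p$ and $R:=2\lfloor(n-1)/3\rfloor$. Write $V_1=\{a_x\}$ and $V_2=\{b_x\}$, with indices modulo $n$. Since $n$ is even, the parity of an index is well-defined. The \emph{offset} of $\{a_x,b_y\}$ is the residue in $\{0,\dots,n-1\}$ of $y-x$ if $x$ is even, and of $x-y$ if $x$ is odd. The edges of offset $t$ form a perfect matching $\pi_t$.

For $t\in[R]$ and even $x$, let $S(t,x)$ be the swap in which $a_x$ and $a_{x+2t-1}$ exchange their partners $b_{x+t-1}$ and $b_{x+t}$ in $\pi_{t-1}$. For fixed $t$, the vertex sets of these $p$ swaps partition $V_1\cup V_2$. Performed in any order, they turn $\pi_{t-1}$ into $\pi_t$. We call them \emph{round $t$}.

The \emph{leader} of $S(t,x)$ is $a_x$ if $t$ is even, and $a_{x+2t-1}$ if $t$ is odd. The \emph{pointer} of $S(t,x)$ is the edge of offset $R+\lceil t/2\rceil$ at its leader. This offset is greater than $R$ and at most $3R/2\le n-1$. All pointers are distinct. Indeed, swaps in the same round have different leaders, rounds of different parity have leaders of different parity, and distinct rounds of the same parity use different offsets.

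The end in $V_2$ of the pointer of $S(t,x)$ takes part in exactly one swap $S(t,x+\delta_t)$ of round $t$. The even residue $\delta_t$ does not depend on $x$, because the construction is invariant under adding $2$ to all indices. Also $\delta_t\ne0$, because the edges from the leader to $b_{x+t-1}$ and $b_{x+t}$ have offsets $t-1$ and $t$ in some order, which are at most $R$. Since $p$ is prime, $x,x+\delta_t,\dots,x+(p-1)\delta_t$ are all the even residues.

Starting from $\pi_0$, we perform rounds $1,\dots,R$, each in an order of this form. Round~$1$ begins with $S(1,0)$. For $t>1$, round $t$ begins with the swap that involves the end in $V_2$ of the last pointer of round $t-1$. Let $\mu_i$ be the matching after the $i$th swap, and let $f_i$ be the pointer of that swap.

The offset of the matching edge at a vertex of $V_1$ increases at each change and never exceeds $R$. So (P1) holds, and no pointer lies in any $\mu_j$. The end of $f_i$ in $V_1$ takes part in the $i$th swap, and its end in $V_2$ takes part in the next one, if there is one. So (P2) holds. Lemma~\ref{lem:schedule} applies with $k=pR=n\lfloor(n-1)/3\rfloor$. \qed

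\section{Negative Results}\label{sec:negative}

We first show that the algorithms of Theorems~\ref{thm:algorithm} and~\ref{thm:short} need their restrictions on the weights and on the ties. Then we turn to non-bipartite graphs.

In the problem {\sc Hall Set}, we are given a bipartite graph $H$ with sides $P,Q$ and an integer $k$. The question is whether some $X\subseteq P$ with $|X|\le k$ has fewer than $|X|$ neighbors. Gaspers, Kim, Ordyniak, Saurabh, and Szeider~\cite[Lemma~2]{GKOSS12} proved that it is W[1]-hard with parameter $k$. Their reduction from {\sc Clique} takes polynomial time, so the problem is also NP-hard.

\begin{theorem}\label{thm:hard}
Deciding whether $\tau_c\le k$ is NP-hard, and W[1]-hard with parameter $k$, even if $G$ is bipartite with maximum degree at most three and $c\in\{1,k+1\}^E$.
\end{theorem}
\begin{proof}
Take an instance of {\sc Hall Set}. For each $p\in P$, add new vertices $p',p''$ and the edges $\{p,p'\}$ and $f_p:=\{p',p''\}$. Add sets $P^*$ and $Q^*$ of $|P|$ and $|Q|$ new vertices. Join every $p''$ to all of $P^*$, and join every vertex of $Q^*$ to all of $Q\cup P^*$. The resulting graph is bipartite, and one of its sides is $P\cup\{p''\mid p\in P\}\cup Q^*$.

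For $X\subseteq P$, we claim that $\{f_p\mid p\in X\}$ is contained in a perfect matching if and only if $H$ has a matching covering $X$. A perfect matching that contains $f_p$ must match $p$ into $Q$, which gives one direction. For the other, take a matching of $H$ of size $|X|$ covering $X$. Add $f_p$ for $p\in X$ and $\{p,p'\}$ for $p\notin X$. Match the vertices $p''$ with $p\notin X$ into $P^*$, and the uncovered vertices of $Q$ into $Q^*$. Exactly $|X|$ vertices remain in each of $P^*$ and $Q^*$, and we match them to each other. This proves the claim. The case $X=\emptyset$ shows that a perfect matching exists.

We lower the degrees by the usual vertex splitting. A vertex with edges $e_1,\dots,e_d$, where $d\ge4$, is replaced by a path $v_1,u_1,v_2,\dots,u_{d-1},v_d$, and $e_i$ is attached to $v_i$. A perfect matching must use exactly one $e_i$, and each choice extends uniquely along the path. So the graph stays bipartite and the claim stays true. Let $G$ be the graph obtained by splitting all such vertices.

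Make every vertex indifferent among its edges. Every perfect matching is then strongly stable, and by Lemma~\ref{lem:opposite} there are no other strongly stable matchings. All edges are tight for each of them. By \eqref{eq:stable}, $F$ is an obstruction exactly when no perfect matching contains it. Give weight $1$ to the edges $f_p$ and weight $k+1$ to all others. Then $\tau_c\le k$ if and only if some $X\subseteq P$ with $|X|\le k$ is covered by no matching of $H$. By Hall's theorem, this holds exactly when the answer to {\sc Hall Set} is yes.
\end{proof}

In particular, unless $\mathrm{FPT}=\mathrm{W}[1]$, the running time in Theorem~\ref{thm:algorithm} cannot be improved to $f(K)(|V|+m)^{O(1)}$ for any computable function $f$.

The next lemma shows that the use of 2-CNF formulas in Section~\ref{sec:algorithm} reflects the problem itself.

\begin{lemma}\label{lem:universal}
Let $\Theta$ be a 2-CNF formula in which each clause contains two different variables. In polynomial time, we can construct an instance with maximum degree at most three, ties of size at most two, and a distinct edge $e_C$ for each $C\in\Theta$, with the following property. The strongly stable matchings $\mu$ correspond bijectively to the truth assignments, and $W(\mu)$ consists of the edges $e_C$ of the falsified clauses.
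\end{lemma}
\begin{proof}
Let $L:=\max\{2,|\Theta|\}$. For each variable, take a cycle $u_0,\dots,u_{2L-1}$, with indices modulo $2L$. Each $u_h$ ranks $\{u_h,u_{h+1}\}$ first and $\{u_{h-1},u_h\}$ second. The even vertices represent the positive literal, and the odd vertices represent the negative literal. For each clause $C$, add an edge $e_C$ between representatives of its two literals, using each vertex at most once. At both ends, put $e_C$ into the second tie.

If some $u_h$ is unmatched or is matched by a clause edge, then $\{u_{h-1},u_h\}$ strongly blocks. Hence a strongly stable matching consists of one perfect matching of each cycle. Such a choice corresponds to a truth assignment, in which a literal is true when its representatives have their first choices.

Conversely, consider any such choice. A cycle edge $\{u_{h-1},u_h\}$ outside the matching does not weakly block, since $u_h$ has its first choice. A clause edge never strongly blocks. It is tight exactly when both its ends have their second choices, that is, when its clause is false.
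\end{proof}

\begin{theorem}\label{thm:general}
Consider instances with maximum degree at most three and ties of size at most two, where $G$ need not be bipartite. For every positive integer $g$, there is such an instance with $g\le\tau<\infty$ and $\nu\le2$. Furthermore, for such instances it is NP-hard to find a largest set $F$ that admits an $F$-stable matching.
\end{theorem}
\begin{proof}
For a graph $H$, let $\Theta_H$ contain the clauses $z_u\vee z_v$ and $\neg z_u\vee\neg z_v$ for each edge $\{u,v\}$ of $H$. Apply Lemma~\ref{lem:universal} to $\Theta_H$. A set $F$ is an obstruction exactly when $\{C\mid e_C\in F\}$ is unsatisfiable.

By a theorem of Erd\H{o}s~\cite{Erdos59}, there is a graph $H$ with no cycle shorter than $g$ and with chromatic number greater than $8$. Any set of fewer than $g$ clauses comes from a forest in $H$, so it is satisfiable. The whole formula is unsatisfiable because $H$ is not bipartite. Thus $g\le\tau<\infty$. Three truth assignments color $H$ with at most $8$ colors, so some edge $\{u,v\}$ has $z_u=z_v$ in all three. Each of the assignments falsifies one of the two clauses of this edge, and hence two of them falsify the same clause. So $\nu\le2$.

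For an arbitrary graph $H$, an assignment satisfies both clauses of an edge whose ends have different values, and exactly one clause of every other edge. A largest set that is not an obstruction consists of all cycle edges and the edges $e_C$ of a largest satisfiable set of clauses. Its size therefore determines the size of a maximum cut of $H$, which is NP-hard to compute~\cite{GJS76}.
\end{proof}

\end{document}
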